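\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{A Short Proof and Correction of the Error Bounds\\ for Fair Information Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected reach of an information cascade is often approximated by a linear function of the seed vector. Mesner, Levina and Zhu base a fair influence maximization algorithm on such an approximation, and state error bounds for the spread and for an objective that includes an entropy term. Both bounds are false in the generality stated. We show that the spread bound holds, with the original rate and under the original hypotheses, once the omitted earlier generations of the cascade are restored. The proof is a union bound over paths followed by a one-line induction, and it controls the relative error at every node. It also yields the spread bound as printed in every case where that bound is true. For the objective, we obtain the original rate at allocations with nearly equal predicted coverage, and a weaker rate in general, which an example shows to be attained.
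\end{abstract}

\section{Introduction}

A message given to a few people can reach many more by being passed on. Influence maximization asks whom to give it to, and fair influence maximization also asks that the message reach different communities evenly. Either task requires evaluating expected spread, commonly under the independent cascade (IC) model \citep{kempe2003}.

\citet{mesner2023} study this problem on a random network with $n$ nodes. Let $\Psi_{ij}$ be the probability that node $j$ is linked to node $i$ and would transmit to it, and let $s$ be the indicator vector of $M$ seeds. They replace the vector $v^{(t)}$ of probabilities of activation by time $t$ with $\Psi^t s$. This turns their objective $f^{(t)}$, a sum of coverage and entropy, into a tractable function $\tilde f^{(t)}$. Their hypothesis is
\begin{equation}\label{hyp}
  \max_{i,j}\Psi_{ij}=\bigO(n^{-\alpha}),\qquad \alpha\in(0,1).
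\end{equation}
With $\delta:=Mn^{(1-\alpha)t-1}$, their main estimate (their Proposition~2) and the consequence they draw from it (their Proposition~3) read
\begin{align}
  \bigl|1_n^Tv^{(t)}-1_n^T\Psi^ts\bigr| &=\bigO(n\delta^2)=\bigO\bigl(n^{2(1-\alpha)t-1}\bigr)M^2, \tag{S}\label{S}\\
  \bigl|\tilde f^{(t)}-f^{(t)}\bigr| &=\bigO(\delta^2)=\bigO\bigl(n^{2(1-\alpha)t-2}\bigr)M^2. \tag{O}\label{O}
\end{align}
Their argument writes the activation probabilities as products, expands the products by the multivariate Taylor theorem, and bounds the remainder through powers of $\Psi$. We know of no other proof of these statements.

Linear approximations to cascades are older. For instance, \citet{yang2012} linearize the IC model for small transmission probabilities. The sum
\[
  u^{(t)}:=s+\Psi s+\dots+\Psi^ts
\]
is the aggregated linear effect approximation of \citet{bota2013}; see the survey by \citet{pozar2026}. That such sums bound the spread from above is well known \citep{draief2008,zhou2013}, so the work lies in the lower bound. The closest argument to ours is that of \citet{abbe2017}, who obtain a lower bound from a Bonferroni inequality after passing to an acyclic subnetwork. A different route compares the early stage of an epidemic with a branching process \citep{ball1995,barbour2004}. \citet{karmakar2026} takes that route for cascades on block models with bounded expected degrees.

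\subsection{Our Contribution}

Statements \eqref{S} and \eqref{O} cannot be proved as printed: Section~\ref{sec:examples} gives counterexamples to both. The fault in \eqref{S} is that $\Psi^ts$ approximates the activations \emph{at} time $t$, while $v^{(t)}$ counts the activations \emph{by} time $t$. There are two natural repairs, one on each side of the comparison. We prove both, with the full rate $\bigO(n\delta^2)$ and no hypothesis beyond \eqref{hyp}. We also characterize when \eqref{S} itself holds; in particular, it holds whenever $\alpha\le t/(t+1)$. Statement \eqref{O} has a second fault, which lies in the rate, and we give a corrected bound.

All of this follows from one inequality, valid at every node and for every $n$:
\[
  (1-\varepsilon_t)\,u^{(t)}\le v^{(t)}\le u^{(t)},
\]
where $\varepsilon_t$ is explicit and is $\bigO(\delta)$ under \eqref{hyp}. To prove it, we count the redundant copies of the message that a node receives. We fix a path that delivers the message and turn all of its nodes into seeds. The cascade can only grow, and it becomes independent of the path, so the known upper bound applies to it. In this way the upper bound supplies the lower bound. No product formula, Taylor expansion, variance estimate, correlation inequality or branching process is needed, and no result of the papers above is assumed.

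\section{Background and notation}

The nodes are partitioned into communities $C_1,\dots,C_K$ of sizes $n_1,\dots,n_K\ge1$, with $K\ge2$, and $c_i$ is the community of node $i$. The seed set $S$ has size $M\ge1$ and indicator vector $s$. Inequalities between vectors are coordinatewise. In asymptotic statements $t\ge1$ is fixed, while $M$ and $S$ may vary with $n$. The implied constants in our error bounds depend only on $t$, the constant in \eqref{hyp}, and the weight $\lambda$ below.

\subsection{Coverage and entropy}

For a nonzero vector $x\in[0,\infty)^n$, put
\[
  m(x)=\frac{1_n^Tx}{n},\qquad q_k(x)=\frac1{n_k}\sum_{i\in C_k}x_i,\qquad p_k(x)=\frac{q_k(x)}{\sum_\ell q_\ell(x)} .
\]
Let $H(p)=-\sum_kp_k\log_Kp_k\in[0,1]$, and let $F(x)=m(x)+\lambda H(p(x))$ for a fixed $\lambda>0$. The true objective, the approximation of \citet{mesner2023}, and the corrected approximation are
\[
  f^{(t)}=F(v^{(t)}),\qquad \tilde f^{(t)}=F(\Psi^ts),\qquad \hat f^{(t)}=F(u^{(t)}).
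\]
As in their proofs, coverage means expected coverage, and $n_k$ is identified with their $\pi_kn$. In one place they attach $\lambda$ to $m$ instead of $H$, which changes none of the rates below.

\subsection{Network and Transmission Models}

Given the labels, the degree-corrected stochastic block model \citep{karrer2011} links each pair $\{i,j\}$ independently with probability $\theta_i\theta_jP_{c_ic_j}$. The seeds are activated at time $0$. A node $j$ activated at time $r$ has one chance to activate, at time $r+1$, each neighbor $i$ not yet activated, and succeeds independently with probability $\beta_{ij}$. Thus
\[
  \Psi_{ij}=I(i\ne j)\,\beta_{ij}\theta_i\theta_jP_{c_ic_j}.
\]
Let $G_i^{(t)}$ indicate that $i$ is activated exactly at time $t$, so that $v^{(t)}=\sum_{r=0}^t\E G^{(r)}$.

We use the live-edge description of \citet{kempe2003}. Take independent variables $X_{ij}\sim\mathrm{Bernoulli}(\Psi_{ij})$, one for each ordered pair, and call the arrow $j\to i$ \emph{open} if $X_{ij}=1$. Paths are directed, have distinct nodes, and may have length zero. A path is open if all its arrows are. Let $R_t(B)$ be the set of nodes reached from a set $B$ by an open path of length at most $t$. Then
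\[
  v_i^{(t)}=\P\bigl(i\in R_t(S)\bigr).
\]
Indeed, reveal each link only when the cascade tries to use it. Once $j$ has tried to activate $i$, node $j$ has had its only turn and is never again a target, so no unordered pair is examined twice. Each trial therefore succeeds with probability $\Psi_{ij}$ given all earlier trials, exactly as in a breadth-first search along open arrows.

\section{The Error Bounds}

Write $\rho=\max_{i,j}\Psi_{ij}$, and let $d=\max_j\sum_i\Psi_{ij}\le n\rho$ be the largest column sum of $\Psi$.

\subsection{Exact spread}

The approximation satisfies $u^{(t)}=s+\Psi u^{(t-1)}$, with $u^{(0)}=v^{(0)}=s$. The true probabilities satisfy the same recursion, less the expected number of redundant messages. For $t\ge1$, let
\[
  N_i=s_i+\sum_jX_{ij}\,I\bigl(j\in R_{t-1}(S)\bigr)
\]
be the number of copies of the message that $i$ receives by time $t$.

\begin{prop}\label{prop:exact}
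For every node $i$, we have $v_i^{(t)}=\bigl(s+\Psi v^{(t-1)}\bigr)_i-\E(N_i-1)_+$.
\end{prop}

\begin{proof}
We have $I(i\in R_t(S))=I(N_i\ge1)=N_i-(N_i-1)_+$. A path ending at $j$ uses no arrow out of $j$, so $X_{ij}$ is independent of the event $\{j\in R_{t-1}(S)\}$. Take expectations.
\end{proof}

\subsection{Approximate spread}

The main step is to show that redundant messages are rare.

\begin{prop}\label{prop:main}
Let $\eta_t=(M+t)\rho(1+d)^{t-1}$ and $\varepsilon_t=t\eta_t$. For every $t\ge0$,
\[
  0\le u^{(t)}-v^{(t)}\le\varepsilon_t\,u^{(t)} .
\]
\end{prop}

\begin{proof}
Let $\Gamma_i$ be the set of paths of length at most $t$ from $S$ to $i$. Expanding the matrix powers writes $u_i^{(t)}$ as a sum over walks, which include these paths. Hence
\begin{equation}\label{upper}
  v_i^{(t)}\le\sum_{\gamma\in\Gamma_i}\P(\gamma\text{ open})\le u_i^{(t)} .
\end{equation}
This is the first inequality. Summing it over $i$, for any seed set $B$ and any time $r$, gives
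\begin{equation}\label{size}
  \E|R_r(B)|\le|B|(1+d+\dots+d^r)\le|B|(1+d)^r .
\end{equation}

Now let $t\ge1$, and let $S_\gamma$ consist of $S$ and the nodes of $\gamma$, so that $|S_\gamma|\le M+t$. Then
\begin{equation}\label{key}
  (N_i-1)_+\le\sum_{\gamma\in\Gamma_i}\ \sum_{j:\,(j\to i)\notin\gamma} I(\gamma\text{ open})\cdot X_{ij}\cdot I\bigl(j\in R_{t-1}(S_\gamma)\bigr).
\end{equation}
To see this, suppose $N_i\ge1$ and take a shortest open $\gamma\in\Gamma_i$. Since $S\subseteq S_\gamma$, its inner sum counts every copy counted by $N_i$ except one: the term $s_i$ if $i$ is a seed, and the last arrow of $\gamma$ otherwise.

The three factors in \eqref{key} are independent. The first two depend on disjoint sets of arrows, all pointing into $S_\gamma$. The third depends on no arrow pointing into $S_\gamma$, because a path from $S_\gamma$ may be started at its last visit to that set. So \eqref{upper} and \eqref{size} give
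\[
  \E(N_i-1)_+\le\sum_{\gamma\in\Gamma_i}\P(\gamma\text{ open})\,\rho\,\E|R_{t-1}(S_\gamma)|\le\eta_t\,u_i^{(t)} .
\]
By Proposition~\ref{prop:exact} and induction from $u^{(0)}=v^{(0)}$, using $\Psi u^{(t-1)}\le u^{(t)}$ and $\eta_{t-1}\le\eta_t$,
\[
  u^{(t)}-v^{(t)}\le\Psi\bigl(u^{(t-1)}-v^{(t-1)}\bigr)+\eta_tu^{(t)}\le(\varepsilon_{t-1}+\eta_t)\,u^{(t)}\le\varepsilon_tu^{(t)} . \qedhere
\]
\end{proof}

Summing over the nodes gives the two repaired forms of \eqref{S} and settles the printed form.

\begin{prop}\label{prop:spread}
Under \eqref{hyp},
\begin{equation}\label{rates}
  \bigl\|v^{(t)}-u^{(t)}\bigr\|_1=\bigO(n\delta^2)
  \qquad\text{and}\qquad
  \bigl\|\E G^{(t)}-\Psi^ts\bigr\|_1=\bigO(n\delta^2).
\end{equation}
Moreover, \eqref{S} holds if and only if $1_n^Tu^{(t-1)}=\bigO(n\delta^2)$. This is the case whenever $n^{1-\alpha}\delta$ is bounded away from zero, and hence for every $M$ when $\alpha\le t/(t+1)$.
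\end{prop}

\begin{proof}
Since $\rho=\bigO(n^{-\alpha})$ and $1+d=\bigO(n^{1-\alpha})$, we have
\begin{equation}\label{orders}
  \varepsilon_t=\bigO(\delta),\qquad 1_n^Tu^{(t)}\le M(1+d)^t=\bigO(n\delta).
\end{equation}
Proposition~\ref{prop:main} now gives the first bound in \eqref{rates}. The second follows from the first at times $t$ and $t-1$, because $\E G^{(t)}=v^{(t)}-v^{(t-1)}$ and $\Psi^ts=u^{(t)}-u^{(t-1)}$. The first bound also gives
\[
  1_n^Tv^{(t)}-1_n^T\Psi^ts=1_n^Tu^{(t-1)}+\bigO(n\delta^2),
\]
which proves the equivalence. Finally, $1_n^Tu^{(t-1)}\le M(1+d)^{t-1}=\bigO(n^\alpha\delta)$. This is $\bigO(n\delta^2)$ when $n^{1-\alpha}\delta=Mn^{(1-\alpha)(t+1)-1}$ is bounded away from zero.
\end{proof}

\subsection{Approximating the objective function}

A relative error bound survives normalization, however small the total coverage is, so Proposition~\ref{prop:main} applies directly to the entropy. Put $\hat p=p(u^{(t)})$ and
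\[
  b=\sum_k\hat p_k\,\bigl|\log_K(K\hat p_k)\bigr|,\qquad
  \kappa=\max_k\frac{q_k(u^{(t-1)})}{q_k(u^{(t)})},
\]
omitting any $k$ with $\hat p_k=0$. The number $b$ measures predicted unfairness. It vanishes exactly when $\hat p$ is uniform, and $b\le1+H(\hat p)\le2$. The number $\kappa\le1$ is the largest share of a community's predicted coverage that $\Psi^ts$ leaves out.

\begin{prop}\label{prop:obj}
Under \eqref{hyp},
\[
  \bigl|\hat f^{(t)}-f^{(t)}\bigr|=\bigO(\delta^2+b\delta).
\]
If $\Psi^ts\ne0$, so that $\tilde f^{(t)}$ is defined, then also
\[
  \bigl|\tilde f^{(t)}-f^{(t)}\bigr|=\bigO\bigl((\delta+\kappa)^2+b(\delta+\kappa)\bigr).
\]
\end{prop}

\begin{proof}
Write $u=u^{(t)}$. We show that if $x\ge0$ is nonzero and $(1-\varepsilon)q(u)\le q(x)\le q(u)$, then
\begin{equation}\label{stable}
  |F(u)-F(x)|=\bigO(\varepsilon\delta+\varepsilon^2+b\varepsilon).
\end{equation}
Both claims follow, by taking $(x,\varepsilon)=(v^{(t)},\varepsilon_t)$ and $(x,\varepsilon)=(\Psi^ts,\kappa)$.

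The coverage terms differ by at most $\varepsilon\,m(u)=\bigO(\varepsilon\delta)$, by \eqref{orders}. If $\varepsilon>1/2$, the entropies differ by at most $1\le4\varepsilon^2$. Otherwise $p=p(x)$ satisfies $(1-\varepsilon)\hat p\le p\le\hat p/(1-\varepsilon)$. Then $p$ and $\hat p$ have the same support, and $|p_k-\hat p_k|\le2\varepsilon\hat p_k$. Summing over that support,
\[
  H(\hat p)-H(p)=\sum_kp_k\log_K\frac{p_k}{\hat p_k}+\sum_k(p_k-\hat p_k)\log_K(K\hat p_k).
\]
As $1-1/y\le\ln y\le y-1$, the first sum lies between $0$ and $\sum_k(p_k-\hat p_k)^2/(\hat p_k\ln K)\le4\varepsilon^2/\ln 2$. The second is at most $2b\varepsilon$ in absolute value. This proves \eqref{stable}.
\end{proof}

For $\delta\le1$, the corrected objective therefore has error $\bigO(\delta)$ at every allocation. It has the original rate $\bigO(\delta^2)$ at allocations that are nearly fair, in the sense that $b=\bigO(\delta)$. The printed bound \eqref{O} holds whenever $b+\kappa=\bigO(\delta)$, and in particular whenever $\delta$ is bounded away from zero.

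\section{Counterexamples on Synthetic Networks}\label{sec:examples}

The following calculations show that the changes to \eqref{S} and \eqref{O} are necessary. They are not used in the proofs above. Unless stated otherwise, $\theta_i=\beta_{ij}=1$.

\paragraph{The omitted generations.}
Let $\Psi_{ij}=n^{-\alpha}$ for all $i\ne j$. For $t=M=1$, the left side of \eqref{S} equals $1$, while $n\delta^2=n^{1-2\alpha}\to0$ if $\alpha>1/2$. For general $t$ and $M$,
\[
  1_n^Tu^{(t-1)}\ge M\bigl((n-1)n^{-\alpha}\bigr)^{t-1}\sim n^\alpha\delta .
\]
By Proposition~\ref{prop:spread}, \eqref{S} fails for this model unless $n^{1-\alpha}\delta$ is bounded away from zero. So the range of parameters given there is exact.

\paragraph{The rate for the entropy.}
Take two communities of size $n/2$, and let $a=n^{-\alpha}$ with $\alpha<1/2$, so that $1/n=o(a^2)$. Set $P_{11}=P_{22}=2a$ and $P_{12}=a$. Place two seeds in $C_1$ and let $t=1$, so that $\delta=2a$. Then
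\[
  q_1(v^{(1)})=4a-4a^2+\bigO(1/n),\qquad q_2(v^{(1)})=2a-a^2,
\]
which gives $p_1(v^{(1)})=2/3-a/9+o(a)$. For both $x=\Psi s$ and $x=u^{(1)}$, we have $q_1(x)=4a+\bigO(1/n)$ and $q_2(x)=2a$, so $p_1(x)=2/3+o(a)$. The binary entropy has derivative $-1$ at $2/3$, and the coverage terms differ by $\bigO(a^2)$. Hence
\[
  f^{(1)}-\tilde f^{(1)}\sim\frac{\lambda\delta}{18}
  \qquad\text{and}\qquad
  f^{(1)}-\hat f^{(1)}\sim\frac{\lambda\delta}{18}.
\]
Thus \eqref{O} fails even where \eqref{S} holds, and restoring the earlier generations does not rescue it. The derivation of \eqref{O} treats $\sum_kq_k$ as bounded away from zero, whereas here it has order $\delta$. In the same example $\|u^{(1)}-v^{(1)}\|_1\ge na^2/2=n\delta^2/8$, so the first rate in \eqref{rates} is attained too.

\paragraph{The range of \eqref{O}.}
Take any $\alpha$, $t$ and $M$ with $\delta\to0$, so that $M=o(n)$. Use two communities whose sizes differ by at most one, put all seeds in $C_1$, and let $\Psi_{ij}=n^{-2}$ for $i\ne j$, as \eqref{hyp} allows. Then $q_1(v^{(t)})\ge M/n$ and $q_2(v^{(t)})\le(1_n^Tu^{(t)}-M)/n_2=\bigO(M/n^2)$, so the true entropy tends to $0$. On the other hand,
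\[
  q_k(\Psi^ts)=\bigl(1+\bigO(1/n)\bigr)\,n^{-2}\,1_n^T\Psi^{t-1}s\qquad(k=1,2),
\]
so the approximate entropy tends to $1$. Both coverage terms tend to $0$, and $\tilde f^{(t)}-f^{(t)}\to\lambda$. The same argument applies along a subsequence. Therefore \eqref{O} holds for all models satisfying \eqref{hyp} exactly when $\delta$ is bounded away from zero.

\paragraph{The product formula.}
The proof of \eqref{S} in \citet{mesner2023} starts from their Proposition~1, which for a non-seed $i$ asserts that
\[
  v_i^{(t)}=1-\prod_{r<t}\prod_{j\ne i}\bigl(1-\Psi_{ij}\,\E G_j^{(r)}\bigr).
\]
This ignores dependence between the neighbors of $i$, which is why we used a different exact identity. On the complete graph with five nodes, seed node $1$. Let $\beta$ equal $1/2$ on the pair $\{1,2\}$, equal $1$ on $\{2,3\}$, $\{2,4\}$, $\{3,5\}$ and $\{4,5\}$, and vanish elsewhere. Then $v_5^{(3)}=1/2$, while the formula gives $3/4$.

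\section{Discussion}

The correction fits easily into the algorithm of \citet{mesner2023}. The vector $u^{(t)}$ is still linear in $s$, and it takes the same $t$ matrix--vector products to compute as $\Psi^ts$. Proposition~\ref{prop:main} does not use the block structure, so it applies to any network model with independent links, including a fixed network.

The main limitation is that the lower bound is informative only while $\varepsilon_t<1$, which confines it to the early stage of a cascade with small transmission probabilities. It also depends on the largest entry of $\Psi$, and may be conservative when degrees are very uneven. In that setting one can keep the individual weights $\Psi_{ij}$ when taking expectations in \eqref{key}, at the price of a less explicit bound.

\end{document}
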